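\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\ET}{\mathsf{E}}
\newcommand{\ED}{\mathbb{E}}
\newcommand{\GW}{\mathcal{G}}
\newcommand{\mst}{m^{\rm st}}
\begin{document}

\title{Exact stationary magnetizations and absence of spin-glass order\\
in diluted kinetic Ising systems close to full asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the diluted kinetic Ising model with parallel updates in which a fraction $\epsilon$ of the links is reciprocal. The couplings on one-way links have a sign-symmetric law, and couplings and fields have all exponential moments. We prove that for every connectivity and every positive temperature there is an $\epsilon_0>0$ below which the system has no spin-glass order. The magnetizations of individual spins relax, in mean absolute error, in a time that does not grow with system size. This holds for all initial configurations, including those chosen with knowledge of the couplings. In the thermodynamic limit the stationary magnetizations are exactly those of the full dynamic cavity method. The time-factorized method, run for a suitable number of sweeps, has an error bounded by a power of $\epsilon$.
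\end{abstract}
\maketitle

\section{Introduction}

For an Ising model in equilibrium on a sparse random graph, the cavity method computes the magnetization of a spin as if the graph were a tree~\cite{MM}. The scarcity of short loops is not enough to justify this. With couplings of random sign and at low temperature, long loops can sustain a spin-glass phase. The system then remembers where it started, and the simplest cavity equations fail, although the graph is as tree-like as before.

Non-symmetric couplings drive the system out of equilibrium, and it has long been expected that enough asymmetry destroys the spin-glass phase~\cite{HGS,CS}. On sparse graphs such models are described by the dynamic cavity method, whose messages are laws of whole spin histories~\cite{KM,NB,AM1}. Aurell and Mahmoudi~\cite{AM} used a time-factorized version of it to compute stationary magnetizations of individual spins, in an ensemble where a fraction $\epsilon$ of the links is reciprocal. They found that the method works better as $\epsilon$ decreases, and suggested that for very asymmetric networks it converges at arbitrarily low temperature. They ended by asking whether their perturbative treatment could be extended to small deviations from full asymmetry.

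Any use of dynamic cavity for stationary states involves an exchange of limits. The equations are exact when the number of spins $N$ tends to infinity at fixed time $t$, whereas the stationary state is defined by $t\to\infty$ at fixed $N$. In this paper we justify the exchange near full asymmetry. We assume parallel updates, sign-symmetric couplings on the one-way links, and finite exponential moments, which covers the Gaussian and binary couplings of~\cite{AM}. For every connectivity and every positive temperature we find an $\epsilon_0>0$ such that, for $\epsilon<\epsilon_0$,
\begin{equation}
\lim_{t\to\infty}\limsup_{N\to\infty}\ \ED\max_{x\in\{\pm1\}^N}\frac1N\sum_i\big|\langle\sigma_i(t)\rangle_x-\mst_i\big|=0 .
\label{eq:intro}
\end{equation}
Here $x$ is the initial configuration, $\mst_i$ is the stationary magnetization and $\ED$ is the disorder average. The limit is exactly zero at fixed $\epsilon>0$, where the number of reciprocal links is extensive. The threshold $\epsilon_0$ depends on the temperature.

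This cannot be seen by looking at one neighborhood at a time. Take $\epsilon=0$, zero field, and large connectivity and coupling strength. On a tree the signs of the couplings can be gauged away, and the resulting ferromagnet is ordered~\cite{Hatchett}. Hence (\ref{eq:intro}) becomes false if the maximum is moved inside the sum. Our proof combines three facts. First, on the tree the correlations in time are determined by the magnetizations, so the dynamics can be restarted from independent random labels with finite entropy per spin. Second, on the random graph every trajectory of magnetizations nearly returns to an earlier value. Third, a return makes the label of a spin no more informative than the labels upstream of it. A counting argument then shows that the trajectory cannot be correlated with the wiring.

Other approaches to these models have mostly concerned finite times or ensemble averages. Derrida, Gardner and Zippelius solved an extremely diluted asymmetric network~\cite{DGZ}, and generating functional analysis was extended to finite connectivity and arbitrary $\epsilon$ in~\cite{Hatchett,MC}. That dynamic cavity reduces to a one-step recursion at $\epsilon=0$ is shown in~\cite{NB,AM2}. Its accuracy for single nodes in the stationary state was tested numerically in~\cite{TKA}. Improvements on time factorization were proposed in~\cite{DFA,BDF}, and finite-time limits are treated in general in~\cite{LRW,MPC}. The difficulty of making macroscopic equations for random networks uniform in time was already discussed in~\cite{AYK}. Our counting argument is a directed version of known entropy inequalities for random graphs~\cite{Bowen,BS1,BC,RY}. The idea of applying such an inequality to a randomized discretization of a real-valued solution comes from the work of Backhausz and Szegedy on eigenvectors~\cite{BS2}.

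The paper is organized as follows. Section~\ref{sec:model} describes the model as a directed network of clusters. Section~\ref{sec:tree} treats dynamic cavity on the limiting tree, and Section~\ref{sec:graph} treats initial conditions that depend on the network. The main theorem and its consequences are given in Section~\ref{sec:results}, and Section~\ref{sec:conclusion} concludes. Two calculations are placed in appendices.

\section{The partially asymmetric model as a network of clusters}
\label{sec:model}

There are $N$ spins, and $c_{ji}=1$ if there is a link from $j$ to $i$. We use the ensemble of~\cite{Hatchett,AM}, with connectivity $c>0$. The pairs $(c_{ij},c_{ji})$, $i<j$, are independent. With probability $\epsilon$ both entries equal one Bernoulli$(c/N)$ variable, and otherwise they are independent Bernoulli$(c/N)$ variables. At inverse temperature $\beta<\infty$ all spins are updated independently by
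\begin{equation}
{\rm Prob}\big(\sigma_i(t+1)=\pm1\,|\,\sigma(t)\big)=\frac12\Big[1\pm\tanh\beta\Big(\theta_i+\sum_jc_{ji}J_{ji}\sigma_j(t)\Big)\Big].
\label{eq:glauber}
\end{equation}
We make the following assumptions throughout.
\begin{itemize}
\item One-way links carry independent copies of a coupling $J$ that has the same law as $-J$.
\item Reciprocal links carry independent copies of an exchangeable pair $(J_{ij},J_{ji})$. The two entries may for instance be equal, independent or opposite.
\item The fields $\theta_i$ are i.i.d.\ and constant in time. A uniform field is allowed.
\item These families are independent, their laws do not depend on $N$ or $\epsilon$, and all their exponential moments are finite.
\end{itemize}
The chain has a unique stationary law, with magnetizations $\mst$. We write $\langle\cdot\rangle_x$ for the thermal average from $\sigma(0)=x$, and $\|m\|=N^{-1}\sum_i|m_i|$. We always take $\epsilon c<1$. The facts about sparse random graphs used in this section are standard~\cite{vdH}.

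It is convenient to use a Poisson version of the ensemble. The reciprocal links form an Erd\H{o}s--R\'enyi graph with edge probability $\epsilon c/N$. In addition every site has a Poisson$((1-\epsilon)c)$ number of \textit{slots}. Each slot carries a coupling $J$ and reads a uniformly chosen \textit{source} site. In the two versions the laws of the links between a given pair differ by $O(N^{-2})$, and the expected number of self-links is $O(1)$. The versions can thus be coupled so that the expected number of discrepancies is bounded. With high probability all degrees and all components of the reciprocal graph have size $O(\log N)$. Therefore only $o(N)$ sites see a discrepancy within any fixed number of one-way links. We work with the Poisson version until Section~\ref{sec:results}.

A \textit{cluster} is a connected component of the reciprocal graph. Its \textit{type} $g$ lists its $|g|$ sites, in order, with their fields, internal couplings and $d$ slots. The slot couplings are part of the type, but the sources are not. Types form a countable union of Euclidean spaces. The \textit{tree} of a cluster has that cluster as its root, at level $0$. To each slot we attach, recursively, the tree of the cluster containing the source, with the source marked. Trees carry the topology of convergence to every finite depth.

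The empirical law of the trees of all clusters converges in probability to a Galton--Watson law $\GW$, and the mean cluster size converges to $\omega=\int|g|\,d\GW$. If $\nu$ is a law on trees with the same root type distribution as $\GW$, let
\[
\nu^\#(dT,o)=\nu(dT)/\omega
\]
be the corresponding law on trees with a marked root site $o$. Under $\GW$ the subtrees attached to the slots are i.i.d.\ with law $\GW^\#$. Under $\GW^\#$ the root cluster is a Poisson$(\epsilon c)$ branching tree grown from $o$. Expectation under $\GW^\#$ is denoted by $\ET$.

For a cluster put
\begin{equation}
\tau=\exp\Big(2\beta\sum|\theta|+2\beta\sum|J|\Big),\qquad \chi=6\tau^3(1+d),
\end{equation}
where the sums run over all its fields and couplings, including those of the slots. By (\ref{eq:glauber}), the transition kernel of the cluster is at least $1/\tau$ times the uniform law. We may therefore say that at each step the cluster is \textit{refreshed} to a uniform state with probability $1/\tau$, independently of everything else. Let $X_K$ be the largest product of the $\chi$'s along a path from the root within levels $0,\dots,K-1$. Let $Z_K$ be the number of clusters at level $K$. Conditioning on the root gives, by induction,
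\begin{equation}
Z_K\le X_K,\qquad \ET X_K^q\le(\ET\chi^{q+1})^K .
\label{eq:X}
\end{equation}

\section{Dynamic cavity on the tree}
\label{sec:tree}

A \textit{message} is the law of a spin history. Consider a tree with a given initial configuration. The histories read by the slots of a cluster are independent, and the cluster does not act back on them. The message of a root site is thus a multi-affine function of the messages in the slots. This is the full dynamic cavity recursion~\cite{NB,AM}, with the sums inside each cluster carried out.

\subsection{A distance between messages}

For a finite non-empty set $S$ of times, let ${\rm TV}_S(P,P')$ be the total variation distance between the marginals of $P$ and $P'$ on $S$. Define
\begin{equation}
\delta_n(P,P')=\sup_{S\subset[n,\infty)}\frac{{\rm TV}_S(P,P')}{|S|^2}\ \le 1 .
\end{equation}
We also allow two replicas with independent thermal noise. A history is then indexed by pairs (replica, time), and $S$ is a set of such pairs. Lemmas~\ref{lem:cluster} and~\ref{lem:plain} hold in both settings, with the same proofs. A maximum over an empty set is zero.

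\begin{lemma}\label{lem:cluster}
Drive a cluster once by independent histories with laws $P_j$, and once with laws $P'_j$. Let $P,P'$ be the resulting messages of one of its sites. For arbitrary initial states, which may be correlated with the inputs,
\[
\delta_{n+r}(P,P')\le2\tau^2d\max_j\delta_n(P_j,P_j')+\tau^2r^{-2}\qquad(n\ge0,\ r\ge1).
\]
If both runs start from the same deterministic state, then $\delta_0(P,P')\le2\tau^2d\max_j\delta_0(P_j,P_j')$.
\end{lemma}

\begin{proof}
Use the same refresh times in both runs. For $t\in S$ let $\ell_t$ be the time since the last refresh, or $\ell_t=t$ if there has been none. Then ${\rm Prob}(\ell_t\ge r)\le(1-1/\tau)^r\le\tau^2r^{-2}$ and $E\ell_t^2\le2\tau^2$. The set $S^+=\bigcup_{t\in S}[t-\ell_t,t-1]$ therefore satisfies $E|S^+|^2\le2\tau^2|S|^2$.

Let $S\subset[n+r,\infty)$, and condition on refresh times with all $\ell_t<r$. Then $S^+\subset[n,\infty)$, and the output on $S$ is obtained from the inputs on $S^+$ by the same channel in both runs. The conditional distance is at most $\sum_j{\rm TV}_{S^+}(P_j,P'_j)$. The excluded refresh times have probability at most $|S|\tau^2r^{-2}$, which gives the first bound. With a common deterministic initial state nothing needs to be excluded.
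\end{proof}

Iterating over $K$ levels, with $u$ running over level $K$, gives in the two cases
\begin{equation}
\delta_{n+Kr}(P,P')\le X_K\Big(\max_u\delta_n(P_u,P'_u)+Kr^{-2}\Big),\qquad
\delta_0(P,P')\le X_K\max_u\delta_0(P_u,P'_u).
\label{eq:iterate}
\end{equation}

These bounds grow with $K$. Contraction comes from the fully asymmetric parts of the tree. Call the first $k$ levels \textit{plain} if all their clusters are single sites. The mean of the root at time $t\ge k$, given the spins $z=(z_u)$ read from level $k$ at time $t-k$, is then a multilinear function $G(z)$. Put
\[
\Gamma=\sup_{z\in[-1,1]^{Z_k}}\sum_u\big(\partial_uG(z)\big)^2 .
\]

\begin{lemma}\label{lem:plain}
Suppose that the first $k$ levels are plain, and that $P_u$ and $P'_u$ have the same one-time marginals for every $u$ at level $k$. For arbitrary initial states, $\delta_{n+k}(P,P')\le2\Gamma\max_u\delta_n(P_u,P_u')$. For a common deterministic initial state, $\delta_0(P,P')\le2\Gamma\max_u\delta_0(P_u,P_u')$.
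\end{lemma}

\begin{proof}
Let $\delta=\max_u\delta_n(P_u,P_u')$. Since one-time marginals agree, every finite $S'\subset[n,\infty)$ satisfies
\[
{\rm TV}_{S'}(P_u,P_u')\le2\delta|S'|(|S'|-1).
\]
Given all the input histories, the root spins at different times are independent, because they use different noise variables.

Fix $S\subset[n+k,\infty)$ and replace $P_u$ by $P_u'$ for one $u$ at a time. Condition on the other inputs. The mean of the root at time $t$ is $B_u(t)+A_u(t)z_u(t-k)$, where $A_u(t)=\partial_uG(z(t-k))$ and $|A_u(t)|+|B_u(t)|\le1$. So the root copies $z_u(t-k)$, up to a fixed sign, with probability $|A_u(t)|$, and otherwise ignores it. The output depends on input $u$ only through the random set $S'$ of copied times. This replacement therefore changes the law on $S$ by at most
\[
2\delta\sum_{t\ne t'\in S}E|A_u(t)A_u(t')|\le2\delta|S|\sum_{t\in S}EA_u(t)^2 .
\]
The last expectation involves only the one-time law of $z(t-k)$, which is the same at every stage of the replacement. Summing over $u$ gives $2\delta\Gamma|S|^2$. With a common deterministic initial state, the times $t<k$ are included by setting $A_u(t)=0$.
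\end{proof}

Thus a change in correlations is transmitted by the \textit{squares} of the responses. Their sum decays with depth at every positive temperature, even when the sum of the absolute responses grows. Set $L=2\Gamma$ if the first $k$ levels are plain, and $L=X_k$ otherwise. The calculation in Appendix~\ref{app:moments} gives the following.

\begin{lemma}\label{lem:block}
There are integers $p,k\ge1$ and an $\epsilon_0\in(0,1/c)$ such that $\ET\chi^{2p+3}$ is bounded uniformly over $\epsilon<\epsilon_0$, and
\begin{equation}
\ET\big[Z_kL^p\big]\le8^{-p}\qquad(\epsilon<\epsilon_0).
\label{eq:block}
\end{equation}
Moreover, the first $K$ levels fail to be plain with $\GW^\#$-probability at most $\epsilon(c+\dots+c^K)$.
\end{lemma}

From now on $p$ and $k$ are fixed, and $\epsilon<\epsilon_0$.

\subsection{Independent boundary messages}

Start the first $K$ levels from all spins $+1$, and feed them independent histories with laws $P_u$ from level $K$. Let $m_K(t;P_u)$ be the magnetization of the marked root site at time $t$. Write $T_u$ for the marked subtree at $u$. For multiples $K$ of $k$ define $V_0=1$ and $V_{K+k}=L\max_uV_K(T_u)$, the maximum being over level $k$. By (\ref{eq:block}), $\ET V_{lk}^p\le8^{-lp}$. In particular $V_K\to0$ almost surely.

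\begin{lemma}\label{lem:variance}
Fix the first $K$ levels, with $K$ a multiple of $k$. If the $P_u$ are independent random messages, then ${\rm Var}\,m_K(t;P_u)\le8V_K$ for all $t$.
\end{lemma}

\begin{proof}
Run two replicas, once with inputs $E[P_u\otimes P_u]$ and once with inputs $EP_u\otimes EP_u$. Each single replica has the same law in both runs, so one-time marginals agree at every site. Applying Lemma~\ref{lem:plain} or (\ref{eq:iterate}) to successive blocks of $k$ levels gives $\delta_0\le V_K$ at the root. The variance is the difference between the two values of $\langle\sigma^1_o(t)\sigma^2_o(t)\rangle$. It is at most $2\,{\rm TV}_S$ with $|S|=2$.
\end{proof}

Let $m^+(t)$ be the magnetization of $o$ when the whole tree starts from $+1$. Let $m^{[K]}$ be the stationary magnetization of $o$ in the finite system formed by the first $K$ levels, with fresh fair coins as inputs.

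\begin{lemma}\label{lem:unique}
There are $C_0<\infty$ and $\gamma<1$, independent of $\epsilon<\epsilon_0$, with the following property. If the $P_u$ are i.i.d.\ random messages, independent of the first $K$ levels, then
\begin{equation}
\ET|m_K(t;P_u)-m^+(t)|\le C_0\gamma^K\qquad\text{for all }t .
\label{eq:unique}
\end{equation}
Furthermore, $m^+(t)$ converges in $L^1(\GW^\#)$ to a limit $m^\infty$, and $\ET|m^\infty-m^{[K]}|\le C_0\gamma^K$.
\end{lemma}

\begin{proof}
Let $\Phi(P)$ be the message of $o$, averaged over the root type, when the root starts from $+1$ and its inputs are independent with law $P$. Let $P^{\rm s}$ be the average of $P$ and its image under reversal of all spins of the history. The slot couplings are independent and sign-symmetric, so $\Phi(P)=\Phi(P^{\rm s})$. All symmetrized messages have the same one-time marginals. By Lemma~\ref{lem:plain}, (\ref{eq:iterate}), (\ref{eq:block}) and convexity of total variation,
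\[
\delta_0(\Phi^kP,\Phi^kP')\le\ET[L1_{Z_k\ge1}]\,\delta_0(P^{\rm s},P'^{\rm s})\le\tfrac18\delta_0(P,P').
\]

Choose an integer $b$ with $(\ET\chi^2)^k\le8^{b-1}$ for all $\epsilon<\epsilon_0$, and let $l=\lfloor K/((b+1)k)\rfloor$. The messages produced at level $lk$ are i.i.d.\ with mean $\bar P=\Phi^{K-lk}(EP_u)$. By Lemma~\ref{lem:variance}, $m_K(t;P_u)$ is within $8^{(1-l)/2}$ of $m_{lk}(t;\bar P)$ in $L^1$. Two choices of the law of $P_u$ give values of $\bar P$ at distance $\delta_0\le8^{-bl}$. By (\ref{eq:X}) and (\ref{eq:iterate}), the corresponding values of $m_{lk}(t;\bar P)$ differ by at most $2\cdot8^{-l}$ in $L^1$. Since $m^+(t)$ is itself of the form $m_K(t;P_u)$, this proves (\ref{eq:unique}).

With fair coins as inputs, $m_K(t;P_u)\to m^{[K]}$ as $t\to\infty$. The last two statements follow, because $K$ is arbitrary.
\end{proof}

\subsection{Restarting the dynamics from its magnetizations}
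\label{sec:restart}

Fix an initial configuration $x$ on the tree. Let $M_v(t)$ be the magnetization of site $v$, and write $M=M_o$. At $\epsilon=0$ we could restart at time $t$ from independent spins with means $M_v(t)$, and all later magnetizations would be unchanged. With reciprocal links this fails, because a restart discards correlations. We repair the error by random corrections.

Give each site labels $y_v(s)\in\{+1,-1,0\}$, $s\ge0$. In the \textit{labelled dynamics} all spins start from $+1$ and follow (\ref{eq:glauber}), with one change. A slot with source $v$ reads $y_v(s)$ in place of $\sigma_v(s)$ whenever $y_v(s)\neq0$. We call the value so read the value \textit{emitted} by $v$. Let $Y(n)$ be the mean value emitted by $o$ at time $n$, given the labels.

Given targets $a_v(s)\in[-1,1]$, we draw all labels independently, with
\begin{equation}
{\rm Prob}\big(y_v(s)=\pm1\big)=\frac{\big[\pm(a_v(s)-\tilde a_v(s))\big]_+}{1\mp\tilde a_v(s)} .
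\label{eq:kick}
\end{equation}
Here $\tilde a_v(s)$ is the mean of $\sigma_v(s)$ over the thermal noise and the earlier labels, so the definition is recursive in $s$. At $s=0$ we have $\tilde a_v=1$, and we read $0/0$ as $0$. For $s\ge1$ the denominator is at least $1/\tau$. By construction the emitted value has mean exactly $a_v(s)$. The law of $y_v(s)$ is a continuous function of finitely many types and targets in the subtree of $v$.

We take $a_v(s)=M_v(t+s)$ and denote the law of $y_v(s)$ by $\pi_v(s;t)$. Writing $E_y$ for the average over labels, we have
\begin{equation}
E_yY(n)=M(t+n)\qquad\text{for all }n .
\label{eq:unbiased}
\end{equation}
Let $\pi^*_v(s)$ be the supremum over $x$ and $t$ of ${\rm Prob}(y_v(s)\ne0)$. Let $Y_K(n)=m_K(n;P_u)$, where the $P_u$ are the laws, given the labels, of the histories emitted at level $K$. This quantity does not use the labels on the first $K$ levels.

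\begin{lemma}\label{lem:restart}
(i) $\ET\pi_o^*(s)\le Cs^{-2}$ for $s\ge1$.

(ii) Let $K$ be a positive multiple of $k$. There are functions $e_K(n)\le2$ of the unlabelled tree, tending to zero almost surely as $n\to\infty$, such that for all $x$ and $t$
\[
E_y|Y(n)-Y_K(n)|\le e_K(n),\qquad E_y|Y_K(n)-M(t+n)|\le e_K(n)+(8V_K)^{1/2}.
\]
\end{lemma}

\begin{proof}
(i) At each site compare two messages: that of the emitted history, averaged over labels, and that of $(\sigma_v(t+s))_{s\ge0}$ in the ordinary dynamics from $x$. They have the same one-time marginals. Let $\delta^*_n(v)$ be the supremum over $x$ and $t$ of their distance $\delta_n$. It is a function of the unlabelled subtree.

For $n\ge1$, let $\delta$ be the distance $\delta_n$ before the labels of $v$ are applied. By (\ref{eq:kick}), each $y_v(s)$ with $s\ge n$ is non-zero with probability at most $2\tau\delta$. After these labels are applied the distance is at most $3\tau\delta$. Lemma~\ref{lem:cluster} now gives
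\begin{equation}
\max\big\{\delta^*_{n+r}(v),\ \pi^*_v(n+r)\big\}\le\chi\Big(\max_j\delta^*_n(j)+r^{-2}\Big),
\label{eq:onestep}
\end{equation}
where $j$ runs over the sources of the cluster of $v$.

If that cluster is a single site, its mean is determined by the means of its inputs one step earlier. Then $\tilde a_v(s)=a_v(s)$ and $y_v(s)=0$ for all $s\ge1$. Hence Lemma~\ref{lem:plain} applies when the first $k$ levels are plain. Using (\ref{eq:onestep}) otherwise, we obtain
\[
\delta^*_{n+kr}(o)\le L\max_u\delta^*_n(u)+kX_kr^{-2}.
\]
The subtrees at level $k$ are i.i.d.\ and independent of the levels above. By (\ref{eq:block}), the norm $\Delta(n)=(\ET\,\delta^*_n(o)^p)^{1/p}$ satisfies
\[
\Delta(n+kr)\le\tfrac18\Delta(n)+Cr^{-2}.
\]
Taking $r=2^l$ and $n=k2^l$ gives $\Delta(k2^l)\le C4^{-l}$. Since $\Delta$ is non-increasing, $\Delta(n)\le Cn^{-2}$. One more use of (\ref{eq:onestep}), with $r=\lceil s/2\rceil$ and $n=s-r$, proves (i).

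(ii) By (i), almost surely $\sum_s\pi^*_v(s)<\infty$ for every site $v$. Let $r=\lfloor n/(2K)\rfloor$. If all labels on the first $K$ levels vanish from time $\lfloor n/2\rfloor$ on, then (\ref{eq:iterate}) gives $|Y(n)-Y_K(n)|\le2KX_Kr^{-2}$. We can therefore take
\[
e_K(n)=2\min\Big\{1,\ KX_Kr^{-2}+\sum_v\sum_{s\ge\lfloor n/2\rfloor}\pi^*_v(s)\Big\},
\]
with $v$ running over the sites of the first $K$ levels. Given $x$, the $P_u$ are independent random messages. The second bound thus follows from the first, (\ref{eq:unbiased}) and Lemma~\ref{lem:variance}.
\end{proof}

\section{Initial conditions that depend on the network}
\label{sec:graph}

If $x$ is chosen with knowledge of the network, the labelled subtrees feeding a typical cluster need not be independent of each other or of its couplings. Lemma~\ref{lem:unique} then does not apply. In this section we show that such dependence does not survive in the magnetizations.

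\subsection{An entropy inequality}

Let $\nu$ be a law on trees with site labels from a finite alphabet, whose unlabelled marginal is $\GW$. Let $\nu_K$ be obtained by erasing the labels on the first $K$ levels. Let $Q\nu$ be the law of a tree with an unlabelled root, whose type is drawn as in $\GW$, and with i.i.d.\ subtrees of law $\nu^\#$. The same definition of $Q$ applies to partly labelled trees. The dependence just described is measured by the relative entropy
\begin{equation}
I(\nu)=D(\nu_1\,\|\,Q\nu).
\end{equation}
We write $T^-$ for a marked tree with all labels of the root cluster erased, and $H$ for Shannon entropy.

Call a deterministic sequence of networks \textit{typical} if it has two properties.
\begin{itemize}
\item[(T1)] The empirical law of the trees converges to $\GW$, and the mean cluster size to $\omega$. For each depth, the fraction of pairs of clusters whose two trees together contain a repeated cluster within that depth tends to zero.
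\item[(T2)] Let $y$ be any random labelling of the sites from a finite alphabet. If along a subsequence the empirical law of the labelled trees converges in probability to a non-random $\nu$, then along that subsequence
\begin{equation}
I(\nu)\le\omega\Big[H_{\nu^\#}(y_o\,|\,T^-)-\limsup\frac{H(y)}N\Big].
\label{eq:entropy}
\end{equation}
\end{itemize}

\begin{lemma}\label{lem:typical}
Every sequence of sizes tending to infinity has a subsequence along which the random networks are almost surely typical.
\end{lemma}

The proof is a first moment calculation, given in Appendix~\ref{app:count}.

A \textit{limit law} is a subsequential limit of the empirical laws of trees labelled by initial configurations $x\in\{\pm1\}^N$, chosen arbitrarily along a typical sequence. These empirical laws are tight by (T1). Let $\mathcal M$ be the set of laws $\mu$ on $\pm1$-labelled trees with unlabelled marginal $\GW$ and $I(\mu)\le\omega\log2$. By (\ref{eq:entropy}) every limit law belongs to $\mathcal M$. The set $\mathcal M$ is compact: it is tight, $\mu_1$ and $Q\mu$ depend continuously on $\mu$, and relative entropy is jointly lower semicontinuous.

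\begin{lemma}\label{lem:depth}
(i) If $I(\nu)<\infty$, then $\nu_K\ll Q^K\nu$ for all $K$.

(ii) For every $K$ and $\eta>0$ there is a $\zeta>0$, independent of the alphabet, such that $I(\nu)\le\zeta$ implies ${\rm TV}(\nu_K^\#,(Q^K\nu)^\#)\le\eta$.
\end{lemma}

\begin{proof}
Erasing the labels on the first $K+1$ levels sends $\nu_1$ to $\nu_{K+1}$ and $Q\nu$ to $Q\nu_K$. Since $Q$ preserves absolute continuity, (i) follows by induction. The same observation and Pinsker's inequality give
\[
{\rm TV}(\nu_{K+1},Q^{K+1}\nu)\le\sqrt{I(\nu)/2}+\bar d\ {\rm TV}(\nu_K^\#,(Q^K\nu)^\#),
\]
where $\bar d$ is the mean number of root slots under $\GW$. Since $|g|$ has a finite second moment, the Cauchy--Schwarz inequality bounds the last distance by $C\,{\rm TV}(\nu_K,Q^K\nu)^{1/2}$. Induction gives (ii).
\end{proof}

\subsection{Recurrence of the magnetizations}

\begin{lemma}\label{lem:compact}
For each $\mu\in\mathcal M$, the set $\{M(t):t\ge0\}$ is relatively compact in $L^1(\mu^\#)$.
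\end{lemma}

\begin{proof}
Fix $\eta>0$ and a multiple $K$ of $k$ with $\ET(8V_K)^{1/2}\le\eta$. Let $P_u$ be the message of the labelled subtree $T_u$ at level $K$. By (\ref{eq:iterate}), $M(t)$ is within $\eta$ of $m_K(t;P_u)$ in $L^1$ for all large $t$.

By Lemma~\ref{lem:depth}(i), $\mu_K^\#$ has a density $f$ with respect to $(Q^K\mu)^\#$. For a finite partition $\alpha$ of the space of marked labelled trees, let $f'$ be the conditional expectation of $f$ given the first $K$ levels and the classes $\alpha(T_u)$. By martingale convergence we can choose $\alpha$ so that $\|f-f'\|_{L^1}\le\eta$.

Under the measure with density $f'$, the first $K$ levels still have their Galton--Watson law. Given these levels and the classes, the $T_u$ are independent, each with law $\mu^\#$ conditioned on its class. Let $\bar P_a$ be the mean message in class $a$. By Lemma~\ref{lem:variance}, the expectation of
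\[
\big|m_K(t;P_u)-m_K(t;\bar P_{\alpha(T_u)})\big|
\]
is at most $\eta$ under this measure. It is hence at most $3\eta$ under $\mu^\#$, for all $t$.

Finally, reset the spins of the first $K$ levels to $+1$ at time $t-Kr$. If $r$ is large, (\ref{eq:iterate}) shows that this changes $m_K(t;\bar P_{\alpha(T_u)})$ by at most $\eta$ in $L^1$, for all $t\ge Kr$. The resulting function depends on $t$ only through the marginals of the finitely many $\bar P_a$ on a window of length $Kr$. These marginals range over a compact finite-dimensional set, and the dependence on them is continuous in $L^1$. So all but finitely many $M(t)$ lie within $5\eta$ of a compact set.
\end{proof}

\subsection{From recurrence to convergence}

\begin{proposition}\label{prop:main}
For each $\eta>0$ there is a $t_0$ such that $\int|M(t)-m^\infty|\,d\mu^\#\le4\eta$ for all $t\ge t_0$ and all limit laws $\mu$.
\end{proposition}

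\begin{proof}
Choose a positive multiple $K$ of $k$ with $C_0\gamma^K\le\eta$, and take $\zeta$ from Lemma~\ref{lem:depth}(ii).

\textit{The entropy of a restart.} Let $\mu$ be a limit law and let $t_1,h\ge0$. On a tree of law $\mu$, draw the labels of Section~\ref{sec:restart} for the targets $M_v(t_1+s)$. Keep the labels with $s\le h$, forget $x$, and call the resulting law $\nu$. Below, $E$ averages over both $\mu^\#$ and the labels.

We can draw labels on the finite networks by the same local rule, independently for all sites and times. By (T1) and continuity of the rule, the empirical average of a bounded continuous function of finite depth has mean converging to its value under $\nu$, and variance tending to zero. Also $H(y)/N\to\sum_{s\le h}E\,H(\pi_o(s;t_1))$. By (\ref{eq:entropy}) and subadditivity of entropy,
\begin{equation}
I(\nu)\le\omega\sum_{s=0}^h\Big[H\big(y_o(s)\,|\,T^-\big)-E\,H\big(\pi_o(s;t_1)\big)\Big].
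\label{eq:budget}
\end{equation}
By Lemma~\ref{lem:restart}(i), the term with index $s\geq1$ is at most $Cs^{-3/2}$. Choose $s_0$ so that the terms with $s>s_0$ contribute at most $\zeta/2$. This choice is independent of $\mu$, $t_1$ and $h$.

Write $\pi(t)=(\pi_o(s;t))_{s\le s_0}$. Given the tree and $x$, the label $y_o(s)$ is independent of the other labels. Its conditional law given $T^-$ is therefore $E[\pi_o(s;t_1)\,|\,T^-]$. For any function $\hat\pi$ of $T^-$,
\[
E\big|\pi(t_1)-E[\pi(t_1)|T^-]\big|\le2E|\pi(t_1)-\hat\pi| .
\]
Entropy is uniformly continuous on laws on three points. Hence there is an $\eta'>0$, depending only on $\zeta$, $s_0$ and $\omega$, such that
\begin{equation}
E|\hat\pi-\pi(t_1)|\le2\eta'\ \text{ for some function $\hat\pi$ of }T^-\quad\Longrightarrow\quad I(\nu)\le\zeta .
\label{eq:criterion}
\end{equation}

\textit{The upstream labels predict the future.} For each unlabelled tree, $\pi(t)$ is a continuous function $\Pi$ of finitely many targets $M_v(t+s)$ with $s\le s_0$. The function $\Pi$ does not depend on $t$ or $x$. Define $\hat\pi_n$ by evaluating $\Pi$ on the values $Y_{K'}(n+s)$, computed in the subtree of each $v$. This uses no label of the root cluster, so it is a function of $T^-$ when $h\ge n+s_0$.

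By Lemma~\ref{lem:restart}(ii), these values approximate $M_v(t_1+n+s)$. The error bounds depend only on the unlabelled tree, and they vanish almost surely as $n\to\infty$ and then $K'\to\infty$. By uniform continuity of $\Pi$ and dominated convergence, we can fix $K'$ and $n_0$, independently of $\mu$ and $t_1$, such that
\begin{equation}
E|\hat\pi_n-\pi(t_1+n)|\le\eta'\qquad(n\ge n_0).
\label{eq:predict}
\end{equation}

\textit{The future returns to the present.} Let $\mu\in\mathcal M$. By Lemma~\ref{lem:compact} there is a sequence of times $t\to\infty$ along which $M(t),\dots,M(t+s_0)$ all converge $\mu^\#$-almost surely. By Lemma~\ref{lem:depth}(i), the law of each subtree is absolutely continuous with respect to $\mu$, so the same convergence holds at every site. Thus $\pi(t)$ converges along this sequence. It follows that there are $t_1$ and $n\ge n_0$ with
\begin{equation}
\int|\pi(t_1+n)-\pi(t_1)|\,d\mu^\#<\eta' .
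\label{eq:return}
\end{equation}
For fixed $(t_1,n)$ this is an open condition on $\mu$. Since $\mathcal M$ is compact, one finite list of pairs $(t_1,n)$ serves for all $\mu\in\mathcal M$.

\textit{Convergence.} Let $\mu$ be a limit law, and take a pair from the list that satisfies (\ref{eq:return}). By (\ref{eq:criterion}) and (\ref{eq:predict}), $I(\nu)\le\zeta$ for \textit{every} $h\ge n+s_0$. So $\nu_K^\#$ is within $\eta$ of $(Q^K\nu)^\#$ in total variation. Under the latter law the messages at level $K$ are i.i.d.\ and independent of the first $K$ levels, and Lemma~\ref{lem:unique} applies. Using (\ref{eq:unbiased}), Jensen's inequality and Lemma~\ref{lem:restart}(ii), we get
\begin{align*}
E|M(t_1+h)-m^\infty|&\le E|Y(h)-m^\infty|\le\ET e_K(h)+E|Y_K(h)-m^\infty|\\
&\le\ET e_K(h)+2\eta+C_0\gamma^K+\ET|m^+(h)-m^\infty| .
\end{align*}
The right-hand side does not depend on $\mu$, and it is at most $4\eta$ for large $h$. As the list of pairs is finite, the proposition follows.
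\end{proof}

\section{Results}
\label{sec:results}

We return to the original ensemble. For a site $i$, keep the sites from which $i$ can be reached by a path with fewer than $K$ one-way links. Let each link entering this set from outside read fresh fair coins. Denote by $m_i^{[K]}$ the stationary magnetization of $i$ in this subsystem. For most $i$ the subsystem is a tree, and $m_i^{[K]}$ is the long-time output of the full dynamic cavity equations on it.

\subsection{Convergence from every initial state}

\begin{theorem}
Fix $c>0$, $\beta<\infty$, and laws of couplings and fields satisfying the assumptions of Section~\ref{sec:model}. There are $\epsilon_0>0$, $C_0<\infty$ and $\gamma<1$, depending on these data, such that for every $0\le\epsilon<\epsilon_0$ the parallel dynamics (\ref{eq:glauber}) satisfies
\begin{align}
&\lim_{t\to\infty}\limsup_{N\to\infty}\ \ED\sup_{t'\ge t}\max_x\big\|\langle\sigma(t')\rangle_x-\mst\big\|=0,\label{eq:thmA}\\
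&\limsup_{N\to\infty}\ \ED\big\|\mst-m^{[K]}\big\|\le C_0\gamma^K\qquad\text{for all }K\ge1.\label{eq:thmB}
\end{align}
\end{theorem}

\begin{proof}
Fix $\eta$, $K$ and $t\ge t_0(\eta)$, and consider a typical sequence. Suppose that the tree of the cluster of $i$ has no repeated cluster up to level $\max(t,K)$. Then $\langle\sigma_i(t)\rangle_x$ and $m_i^{[K]}$ equal the tree quantities $M(t)$ and $m^{[K]}$, which are bounded continuous functions of the labelled tree. By (T1) this covers all but $o(N)$ sites.

For each $N$ choose the $x$ that maximizes $\|\langle\sigma(t)\rangle_x-m^{[K]}\|$, and pass to a limit law. By Proposition~\ref{prop:main} and Lemma~\ref{lem:unique}, the upper limit of this maximum is at most $4\eta+C_0\gamma^K$. Lemma~\ref{lem:typical} and the reverse Fatou lemma give
\begin{equation}
\limsup_{N\to\infty}\ \ED\max_x\big\|\langle\sigma(t)\rangle_x-m^{[K]}\big\|\le4\eta+C_0\gamma^K .
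\label{eq:finite}
\end{equation}
Since $t$ and $K$ are fixed, the coupling of Section~\ref{sec:model} transfers (\ref{eq:finite}) to the original ensemble.

By the Markov property, $\mst$ and all the vectors $\langle\sigma(t')\rangle_x$ with $t'\ge t$ are convex combinations of the vectors $\langle\sigma(t)\rangle_{x'}$. Letting $\eta\to0$ gives (\ref{eq:thmB}). The triangle inequality, followed by $\eta\to0$ and $K\to\infty$, gives (\ref{eq:thmA}).
\end{proof}

\begin{corollary}
Under the assumptions of the theorem there is no spin-glass order, in either of the following senses. Put $q_N=N^{-1}\sum_i(\mst_i)^2$. For the stationary process, and for two independent stationary samples $\sigma^1,\sigma^2$ on the same network,
\[
\lim_{t\to\infty}\limsup_{N\to\infty}\ED\Big|\frac1N\sum_i\langle\sigma_i(0)\sigma_i(t)\rangle-q_N\Big|=0,\qquad
\lim_{N\to\infty}\ED\Big\langle\Big|\frac1N\sum_i\sigma^1_i\sigma^2_i-q_N\Big|\Big\rangle=0 .
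\]
In zero field $q_N=0$.
\end{corollary}

\begin{proof}
Let $R(t)=\max_x\|\langle\sigma(t)\rangle_x-\mst\|$. Conditioning on $\sigma(0)$ bounds the first difference by $R(t)$. For the second, run both samples for $t$ more steps and condition on their starting points. The conditional mean of the overlap is within $2R(t)$ of $q_N$. Its conditional variance tends to zero, because spins at graph distance more than $2t$ are conditionally independent and the degrees are $O(\log N)$ with high probability. Now apply (\ref{eq:thmA}). In zero field $\mst=0$ by spin reversal symmetry.
\end{proof}

\subsection{Performance of dynamic cavity}

At fixed $t$, the full dynamic cavity equations with any product initial law give the true magnetizations at all but $o(N)$ sites. For $\epsilon<\epsilon_0$, (\ref{eq:thmA}) therefore says that their long-time limit is the true stationary magnetization, in mean absolute error. This is the exchange of limits described in the Introduction.

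The theorem also bounds the error of the time-factorized method of~\cite{NB,AM}. At a site without reciprocal links, that method averages $\tanh\beta(\theta_i+\sum_jJ_{ji}\sigma_j)$ over independent inputs with the current means. Let $\hat m(K)$ be its output after $K$ sweeps from zero biases. Then $\hat m_i(K)=m_i^{[K]}$ whenever the first $K$ levels upstream of $i$ are plain and no cluster is repeated up to level $K$. By (\ref{eq:thmB}) and Lemma~\ref{lem:block},
\begin{equation}
\limsup_{N\to\infty}\ED\|\hat m(K)-\mst\|\le C_0\gamma^K+2\epsilon(c+\dots+c^K).
\end{equation}
For $K=\lceil\log(1/\epsilon)/(2\log(1+c))\rceil$ this is $O(\epsilon^a)$, with an exponent $a>0$ that depends on $c$, $\beta$ and the disorder laws.

At $\epsilon=0$, the result of $t$ sweeps from arbitrary biases equals, at tree-like sites, the average of $\langle\sigma(t)\rangle_x$ over a product law for $x$. So (\ref{eq:thmA}) holds for the iteration as well, uniformly over its initialization and at every finite $\beta$. This confirms the numerical observations of~\cite{AM} for fully asymmetric networks.

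\section{Conclusion}
\label{sec:conclusion}

For sign-symmetric one-way couplings and disorder with all exponential moments, we have shown that at each positive temperature the fully asymmetric diluted model belongs to an interval of models without spin-glass order. Throughout this interval the magnetizations forget every initial state, and the full dynamic cavity method gives their stationary values. The temperature is arbitrary because the small parameter is the density of reciprocal links, and not the strength of the interactions.

Several questions remain open. Our $\epsilon_0$ depends on $\beta$, and we do not know whether one value works at all positive temperatures. The proof of (\ref{eq:thmA}) uses compactness and gives no rate in $t$, and we have not bounded the mixing time in total variation. For $\epsilon>0$ we have bounded the error of the time-factorized iteration, but we have not proved that it converges. Apart from the condition $\epsilon c<1$, the smallness of $\epsilon$ enters only through Lemma~\ref{lem:block}. A sharper estimate on finitely many levels of the tree would therefore enlarge the region directly.

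\appendix

\section{The moment calculation}
\label{app:moments}

We prove Lemma~\ref{lem:block}. Given the shape of a root cluster with $n$ sites, $\log\tau$ is a sum of independent contributions from the $n$ sites and the $n-1$ reciprocal links. Also $1+d$ is at most the product over the sites of one plus their slot numbers. The conditional $q$-th moment of $\chi$ is thus at most $C_q^n$, uniformly in $\epsilon$. The probability of size $n$ is $e^{-\epsilon cn}(\epsilon cn)^{n-1}/n!\le(e\epsilon c)^{n-1}$. Hence, for each $q$, $\ET\chi^q$ is uniformly bounded for small enough $\epsilon$.

Suppose that the first $k$ levels are plain. For a site $w$ on these levels, let $f_w$ be the multilinear extension of $\tanh\beta(\theta_w+\sum_jJ_{jw}\sigma_j)$. Then $|f_w|\le\rho_w$, where $\rho_w=1-1/\tau_w$. Given $z$, define $m_w=f_w((m_j)_j)$ recursively from level $k$, so that $G=m_o$. Bessel's inequality for independent spins with means $m_j$ gives
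\begin{equation}
\sum_j(\partial_jf_w)^2(1-m_j^2)\le{\rm Var}\,f_w\le\rho_w^2-m_w^2\le\rho_w^2(1-m_w^2).
\label{eq:bessel}
\end{equation}
This is the mechanism behind the tensorization of maximal correlation~\cite{Wit}. Put $\Gamma_w=(1-m_w^2)^{-1}\sum_u(\partial_um_w)^2$. Different inputs of $w$ depend on disjoint sets of variables $z_u$. Therefore (\ref{eq:bessel}) gives $\Gamma_w\le\rho_w^2\max_j\Gamma_j$ on levels $0,\dots,k-2$. On level $k-1$ we have $\Gamma_w\le d_w\tau_w\le\chi_w$. Consequently
\[
\Gamma\le\max_{w\text{ at level }k-1}\ \chi_w\prod_{v\text{ strictly above }w}\rho_v^2 .
\]

Let $\ET_0$ denote expectation at $\epsilon=0$. For general $\epsilon$, the root is a single site with $d$ slots with probability $(1-\epsilon)^de^{-c}c^d/d!$. On plain trees the law of the first $K$ levels thus has density $(1-\epsilon)^{Z_1+\dots+Z_K}\le1$ with respect to the law at $\epsilon=0$. This proves the last statement of the lemma. Since $\ET_0Z_k^2\le(\ET_0d^2)^k$, it also gives
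\[
\ET\big[Z_kL^p1_{\rm plain}\big]\le2^p\Big[(\ET_0d^2)^k\,\big(\ET_0[d\rho^{4p}]\big)^{k-1}\,\ET_0\chi^{2p}\Big]^{1/2}.
\]
Because $\rho<1$, dominated convergence provides a $p$ with $\ET_0d^2\ \ET_0[d\rho^{4p}]\le1/2$. We then choose $k$ so that the right-hand side is at most $8^{-p}/2$. Finally, by (\ref{eq:X}),
\[
\ET\big[Z_kL^p1_{\rm not\ plain}\big]\le\Big[(\ET\chi^{2p+3})^k\,\epsilon(c+\dots+c^k)\Big]^{1/2},
\]
which is at most $8^{-p}/2$ for small $\epsilon$. \qed

\section{The counting calculation}
\label{app:count}

We prove Lemma~\ref{lem:typical}. The statements in (T1) hold in probability, so they hold almost surely along a subsequence. It remains to obtain (T2).

Choose increasing finite partitions of the space of types that generate its Borel sets and whose cells have null boundaries. Each partition has one \textit{overflow} cell. On every other cell $|g|$ and $d$ are constant, and the overflow cells decrease to the empty set.

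Fix an alphabet and the $h$-th partition. Given labels $y$, define symbols recursively, starting from $a_i^0=y_i$. If the cluster of $i$ is in the overflow cell, $a_i^{l+1}$ records $y_i$ and this fact. Otherwise it records the cell, the position of $i$ in its cluster, all labels of the cluster, and the symbols $a^l$ of the sources of the cluster. The symbol $a_i=a^h_i$ lies in a finite set $A$, and it determines $y_i$ and $a_i^{h-1}$.

Define the \textit{record} $R_C$ of a cluster $C$ as its cell together with the symbols $a_j$ of its sources. The sources are omitted for the overflow cell. The symbols of the sites of $C$ are then a function $\Lambda(y_C,R_C)$ of its labels and its record.

A \textit{test} consists of an alphabet, an $h$, a rational function $\psi(R)$, and a positive rational probability kernel $q(y\,|\,R,\text{position})$. The position is ignored in the overflow cell. There are countably many tests. For an arbitrary $a\in A^N$, let $y$ be the labels that it specifies, let $R_C(a)$ be the records that it produces, and let $\lambda_a$ be its empirical distribution. Let $z_C(\lambda)$ be the mean of $e^{\psi(R_C)}$ when the source symbols are i.i.d.\ with law $\lambda$. Put
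\[
\Xi=\sum_{a\in A^N}\prod_C\bigg[1_{\{a_C=\Lambda(y_C,R_C(a))\}}\ \frac{e^{\psi(R_C(a))}}{z_C(\lambda_a)}\prod_{i\in C}q\big(y_i\,|\,R_C(a),i\big)\bigg].
\]

Condition on all the types and average over the sources. For fixed $a$, the source symbols are i.i.d.\ with law $\lambda_a$. The average of the product is therefore $\prod_Cw_{C,\lambda_a}(a_C)$, where $w_{C,\lambda}(a_C)$ is the mean of the bracket when the source symbols have law $\lambda$. Each $w_{C,\lambda}$ is a probability vector in $a_C$, by the normalization of $q$ and the definition of $z_C$. The sum over all $a$ with a given $\lambda_a$ is thus at most one, and
\[
\ED\,\Xi\le(N+1)^{|A|}.
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely $\log\Xi\le o(N)$ for every test.

Now fix a sequence with this property and (T1), and let $y$ and $\nu$ be as in (T2). Different labellings $y$ give different symbol arrays $a(y)$, and these arrays satisfy all the indicators in $\Xi$. The Gibbs variational inequality gives
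\[
H(y)+E\Big[\sum_i\log q(y_i\,|\,R_{C(i)},i)+\sum_C\psi(R_C)-\sum_C\log z_C(\lambda_{a(y)})\Big]\le\log\Xi ,
\]
where $C(i)$ is the cluster of $i$. Symbols and records are $\nu$-almost surely continuous functions of the tree. Divide by the number of clusters and pass to the limit. By Jensen's inequality, the limiting average of $\log z_C$ is at most $\log E_{Q\nu}e^\psi$. Hence
\[
E_\nu\psi-\log E_{Q\nu}e^{\psi}\le\omega\Big[-E_{\nu^\#}\log q-\limsup\frac{H(y)}N\Big].
\]
The supremum of the left-hand side over $\psi$ is the relative entropy of the record under $\nu$ with respect to $Q\nu$. The infimum of $-E_{\nu^\#}\log q$ over $q$ is the entropy of $y_o$ given the record and the position. As $h\to\infty$ the records increase and generate the whole tree with the root labels erased. By martingale convergence the two quantities tend to $I(\nu)$ and $H_{\nu^\#}(y_o|T^-)$. This proves (\ref{eq:entropy}). \qed

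\end{document}
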